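# Pooling Co-Clusterings after Block-Blind Imputation Can Require Polynomially Many Imputations

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix with censored or missing entries is often analyzed by imputing it $M$ times, clustering each completed matrix, and pooling the results. For a regular parameter, Rubin's rules make this strategy nearly efficient with a small $M$. We show that this can fail for partitions, whatever the pooling rule. We study a Gaussian latent block model with a two-by-two checkerboard of means, $n$ rows, proportionally many columns, and weak signal. Each cell is imputed from its true marginal distribution restricted to its report. In explicit ranges of signal strength, the average of a bounded number of completed matrices yields partial recovery. Nevertheless, every pooling rule is asymptotically no better than guessing in three cases:

1. arbitrary procedures with $O(n)$-bit outputs and $M=o(\sqrt n/\log n)$, when the limits are independent across cells and satisfy an overlap condition;
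2. arbitrary procedures with $O(n)$-bit outputs and $M=o(n)$, when cells are missing completely at random and any fixed amount of Gaussian noise is added to the procedure's input;
3. Gaussian posterior draws with means of order $n^{-1/2}$ and $M\le n^{1-\gamma}$, including under fixed common detection limits.

An explicit procedure succeeds with $O(n)$ imputations, so the order in the second case is exact.

## 1 Introduction

Clustering software usually expects a complete numerical matrix. Multiple imputation makes such software available for incomplete data: several completed matrices are drawn, each is clustered, and the partitions are combined (Basagaña et al., 2013; Faucheux et al., 2021). The usual justification comes from parameter estimation, where pooling $M$ estimates inflates the variance by a factor $1+O(1/M)$ (Rubin, 1987). Audigier and Niang (2020) asked what should replace Rubin's rules for partitions. They proposed a consensus rule and found in simulations that its accuracy improves with $M$.

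Fang, Liu, and Zhang (2026) compared this strategy with a latent block model fitted directly to censored reports. Their imputations did not use the row and column classes. Among the methods they compared, pooling ten co-clusterings deteriorated the most under heavy censoring. This raises the question of whether a better clustering procedure, a better pooling rule, or a moderately larger $M$ can always repair the loss.

Pooling resembles distributed estimation from short messages (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020). For distributed principal components (Fan et al., 2019), a gap between local and pooled spectral thresholds is discussed in arXiv:2503.03123. In those problems, the samples are independent given the parameter, so information is subadditive across messages. Completed matrices agree on every exactly observed cell, and this subadditivity is lost. Indeed, any two of them reveal which cells were imputed. To our knowledge, no lower bound on the number of imputations needed to recover a partition has been published.

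We prove such bounds in a checkerboard model, below a signal threshold determined by one completed matrix. First, under an overlap condition on cellwise random limits, every procedure that returns a pair of partitions with boundedly many classes needs at least order $\sqrt n/\log n$ imputations. Second, for missing cells and procedures with a slightly noisy input, the required order is exactly $n$. Third, Gaussian posterior draws with means of order $n^{-1/2}$ need $n^{1-o(1)}$ imputations, even under common detection limits. None of these bounds restricts the pooling rule or its running time. In contrast, averaging the completed matrices *before* clustering obeys an efficiency formula of Rubin's type.

Section 2 defines the model and the procedures. Section 3 states the results, and Section 4 evaluates them for two designs. Section 5 discusses their scope. The proofs are in the Supplementary Appendix.

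## 2 Censored checkerboard model and multiple imputation

### 2.1 Latent classes and reports

Let $Z_1,\dots,Z_n,W_1,\dots,W_m$ be independent uniform signs. Given these labels, the measurements are independent with

$$Y_{ij}\sim\mathcal N(\mu Z_iW_j,1),\qquad \mu^2=\lambda/\sqrt{nm}.$$

The signal strength $\lambda>0$ is fixed, and $n/m\to\varrho\in(0,\infty)$.

Each cell has limits $-\infty\le c_L\le c_U\le\infty$. They are drawn from a fixed law, called the *design*, independently across cells and independently of the labels and measurements. The report $D_{ij}$ records the limits, together with the value $Y_{ij}$ if $c_L<Y_{ij}<c_U$. Otherwise it records which of $(-\infty,c_L]$ and $[c_U,\infty)$ contains $Y_{ij}$. A point mass design gives common detection limits, and $c_L=\infty$ makes a cell missing.

### 2.2 Imputation, analysis, and pooling

The marginal law of a measurement is $\nu=\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$. Given the reports, the entries $X^t_{ij}$ of the completed matrices $\mathbf X^1,\dots,\mathbf X^M$ are drawn independently from $\nu(\cdot\mid D_{ij})$. Exact values are retained. We call this imputation *block-blind*. It has no estimation error, but it does not use the classes.

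A possibly randomized *procedure* maps $\mathbf X^t$ to an output $U_t$. The procedure may depend on $t$, $\lambda$, and the design. It is not told the realized limits or which cells were imputed. A *pooling rule* is any possibly randomized function of $\mathbf U=(U_1,\dots,U_M)$. Our bounds are uniform over procedures, so a shared random seed is covered by conditioning on it.

Write $\mathsf I$ for mutual information in nats, and define

$$\mathcal L=\mathsf I(\mathbf Z;\mathbf U\mid\mathbf W)+\mathsf I(\mathbf W;\mathbf U\mid\mathbf Z).$$

**Lemma 1 (Information and recovery).** *Every unit vector $\mathbf a$ produced by a pooling rule satisfies $\mathrm E\langle\mathbf a,\mathbf Z\rangle^2/n\le(4\mathcal L+2)/n$. If $\mathcal L=o(n)$, the adjusted Rand index of every pooled row partition tends to zero in probability. The same statements hold for columns.*

The proof is given in Section A.1. We say that *pooling fails* when $\mathcal L=o(n)$.

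### 2.3 Three information constants

Let $G\sim\mathcal N(0,1)$ be reported as $D$, and put $\psi=\mathrm E(G\mid D)$. Define

$$J_R=\mathrm E\psi^2,\qquad J_C=\mathrm E\{\mathrm E(\psi\mid G)^2\},\qquad J_G=J_R^2+\tfrac12\{\mathrm E(G^2\psi)\}^2 .$$

The constants $J_R$ and $J_C$ are the Fisher informations about the mean in a report and in a completed value. The constant $J_G$ is the part of $J_C$ carried by the first two moments. We assume throughout that $J_R>0$.

Since $\mathrm E(G\psi)=J_R$, Bessel's inequality gives $J_G\le J_C\le J_R$. If censoring has positive probability, then $J_G<J_R$, because $\psi$ cannot be a nonzero polynomial in $G$.

Fisher information is known to govern recovery thresholds in spiked matrices (Lesieur et al., 2015; Perry et al., 2018). Here the reports permit partial recovery when $\lambda J_R>1$ (Theorem 4) and do not when $\lambda J_R<1$ (Section A.2).

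## 3 The number of imputations

Constants $C$ may depend on $\lambda$, $\varrho$, and the design, but not on $n$, $M$, or the procedure. All bounds hold for sufficiently large $n$.

### 3.1 Arbitrary procedures

Under common limits, a procedure could recognize the imputed values and restore the reports. A bound for all procedures therefore needs a condition on the design.

**Assumption 1 (Overlapping censoring regions).** *Either a cell is missing with positive probability, or there are $x_1<x_2$ with $\Pr(c_L\ge x_2)>0$ and $\Pr(c_U\le x_1)>0$.*

This assumption implies $J_C<J_R$, as shown in Section A.2.

**Theorem 1 (Arbitrary procedures).** *Suppose that Assumption 1 holds and $\lambda J_C<1$. If each output takes at most $e^B$ values, where $B\ge1$, then*

$$\mathcal L\le C\,(MB\sqrt n\,\log n)^{1/2}.$$

*In particular, pooling fails if $B=O(n)$ and $M=o(\sqrt n/\log n)$.*

A pair of partitions with boundedly many classes has $B=O(n)$. Adding soft memberships, block parameters, and standard errors to $O(\log n)$ digits gives $B=O(n\log n)$. The proof is given in Section A.2.

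### 3.2 Missing cells and dithered procedures

A procedure is *$\eta$-dithered* if it depends on $\mathbf X^t$ only through $\mathbf X^t+\eta\mathbf N^t$, where the $\mathbf N^t$ are independent standard Gaussian matrices. It is otherwise arbitrary.

**Theorem 2 (Dithered procedures).** *Suppose that each cell is exact with probability $p\in(0,1)$ and missing otherwise, so that $J_R=p$ and $J_C=p^2$. Let $\lambda p^2<1$ and $\eta>0$. For $\eta$-dithered procedures with at most $e^B$ outputs,*

$$\mathcal L\le \frac{C\,MB}{\eta^2 n}.$$

*In particular, pooling fails if $\eta$ is fixed, $B=O(n)$, and $M=o(n)$.*

The proof is given in Section A.4.

### 3.3 Gaussian posterior draws

A *Gaussian posterior draw with bound $\beta$* is an output with conditional law

$$\Pr(U\in du\mid\mathbf X)\ \propto\ \exp\langle \mathbf A_u,\mathbf X\rangle\,\Pi(du),\qquad \max_{i,j}|A_{u,ij}|\le\beta/\sqrt n,$$

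where $\Pi$ is any probability measure. This covers posterior sampling of the partitions and block means in a Gaussian latent block model with a fixed common variance, provided that the means are bounded by a constant multiple of $n^{-1/2}$. The class numbers, the rest of the prior, and a fixed tempering exponent are arbitrary. The likelihood factor involving $\|\mathbf A_u\|_F^2$ is absorbed into $\Pi$.

**Theorem 3 (Gaussian posterior draws).** *Consider any design, including common detection limits, and let $\lambda J_G<1$. Fix $\beta,\gamma>0$. For Gaussian posterior draws with bound $\beta$ and $M\le n^{1-\gamma}$,*

$$\mathcal L\le M(\log n)^{C},$$

*where $C$ also depends on $\beta$ and $\gamma$. In particular, pooling fails.*

The proof is given in Section A.5.

### 3.4 Sufficient numbers of imputations

Define

$$\lambda_M=\frac{\lambda J_R}{1+(1-J_R)/(MJ_R)},\qquad q(x)=\frac{x^2-1}{x^2+x\sqrt\varrho}.$$

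Consider the following procedure. It draws standard Gaussian vectors $\mathbf g^t\in\mathbb R^m$ and $\boldsymbol\xi^t\in\mathbb R^n$ and returns the partitions

$$\widehat{\mathbf w}^t=\operatorname{sign}(\mathbf g^t),\qquad \widehat{\mathbf z}^t=\operatorname{sign}\{(\mathbf X^t+\eta\mathbf N^t)\mathbf g^t/\sqrt m+\boldsymbol\xi^t\}.\tag{1}$$

**Theorem 4 (Averaging and pooling).** *Consider any design.*

*(a) Fix $M$ with $\lambda_M>1$. The leading left singular vector $\mathbf a$ of $M^{-1}\sum_t\mathbf X^t$ satisfies $\langle\mathbf a,\mathbf Z\rangle^2/n\to q(\lambda_M)$ in probability.*

*(b) Let $\lambda J_R>1$, $\eta\ge0$, and $\delta>0$. There is a constant $C_0$ such that, for $M=\lceil C_0n\rceil$, the leading left singular vector $\mathbf a$ of $M^{-1}\sum_t\widehat{\mathbf z}^t(\widehat{\mathbf w}^t)^\top$ satisfies $\langle\mathbf a,\mathbf Z\rangle^2/n\ge q(\lambda J_R)-\delta$ with probability tending to one.*

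*The corresponding statements hold for columns, with $1/\varrho$ in place of $\varrho$.*

The proof is given in Section A.6. Theorems 2 and 4 together determine the required order.

**Corollary 1 (Exact order for missing cells).** *In the design of Theorem 2, let $1/p<\lambda<1/p^2$ and fix $\eta>0$. Among $\eta$-dithered procedures that return a pair of two-class partitions, order $n$ imputations are necessary and sufficient for a pooled estimate to have nonvanishing correlation with the labels. A bounded number suffices if the completed matrices are averaged first.*

## 4 Two examples

Suppose that a small fraction $p$ of the cells is observed, and take $\lambda=p^{-3/2}$. With $M=\lceil1/p\rceil$, we have $\lambda_M\ge p^{-1/2}/2$. Up to label switching, the signs of the vector in Theorem 4(a) misclassify at most a fraction $2-2\sqrt{q(\lambda_M)}+o_P(1)$ of the rows. This is arbitrarily small when $p$ is small. Yet $\lambda J_C=\sqrt p<1$. The same completed matrices therefore give almost perfect recovery when averaged, and chance-level recovery when any procedure first reduces each of them to a pair of partitions.

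Next, take common symmetric limits that censor 75% of the cells, which is the highest rate studied by Fang et al. (2026). Then $J_R\approx0.775$ and $J_G=J_R^2\approx0.601$. For $1.30\le\lambda\le1.66$, a bounded number of averaged matrices gives partial recovery, while $n^{1-\gamma}$ pooled Gaussian posterior draws do not.

## 5 Discussion

Rubin's rules work because the estimate from each completed data set retains the signal, so that averaging removes the imputation noise. In the settings above, imputation noise puts each separate analysis below its recovery threshold, and the resulting partition retains almost none of the signal. Averaging before clustering avoids this loss.

The results have three limitations. First, Theorem 1 leaves a gap between $\sqrt n/\log n$ and $n$ for procedures outside the classes of Theorems 2 and 3. Second, the checkerboard model has no row or column main effects, which would make some recovery possible at every $\lambda>0$. Third, the imputations use no other cells. We therefore do not analyze the columnwise sampler or the particular simulations of Fang et al. (2026). Nor do the bounds apply to an imputation model that already contains the classes, which would be congenial in the sense of Meng (1994).

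## Supplementary Appendix

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Rows and columns play symmetric roles, so it suffices to bound the row term of $\mathcal L$.

### A.1 Proof of Lemma 1 and common tools

**Proof of Lemma 1.** For a fixed vector with $|\mathbf a|\le1$, we have $\mathrm E\exp(\langle\mathbf a,\mathbf Z\rangle^2/4)\le\sqrt2$. Let $\mathbf a$ now be computed from any data $V$, with $|\mathbf a|\le1$. The variational formula for relative entropy gives

$$\mathrm E\langle\mathbf a,\mathbf Z\rangle^2\le4\,\mathsf I(\mathbf Z;V\mid\mathbf W)+2.\tag{A1}$$

Counting pairs shows that a partition with classes $K$ has adjusted Rand index $2n^{-2}\sum_K(\sum_{i\in K}Z_i)^2+O_P(1/n)$. Apply (A1) to $\mathbf a=\mathbf 1_K/\sqrt{|K|}$, where $K$ is chosen with probability $|K|/n$. ∎

**Cell laws.** Let $Q$ be the joint law of $(Y,D,X^1,\dots,X^M)$ in one cell when $Y\sim\nu$. Under $Q$, each pair $(D,X^t)$ has the law of $(D,Y)$. Define

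$$h(D)=\mathrm E_Q\{\tanh(\mu Y)\mid D\},\qquad k(X^t)=\mathrm E_Q\{h(D)\mid X^t\}.$$

For $s=\pm1$, we have $\mathcal N(s\mu,1)=\{1+s\tanh(\mu y)\}\nu$. Thus, given $Z_iW_j=s$, the cell $(D,X^1,\dots,X^M)$ has law $(1+sh)Q$, and $X^t$ has law $(1+sk)\nu$.

Both $h$ and $k$ are centered. By Jensen's inequality, $h/\mu$ and $k/\mu$ have bounded moments of every order. Since $\tanh(\mu y)/\mu\to y$, uniform integrability gives

$$\mathrm E_Qh^2/\mu^2\to J_R,\qquad \mathrm E_\nu k^2/\mu^2\to J_C,\qquad \mathrm E_\nu(X^ak)/\mu\to\mathrm E(G^a\psi)\quad(a=1,2).\tag{A2}$$

**Testing one label.** Let $\mathcal G_i$ be side information that contains $\mathbf W$ and all row labels except $Z_i$. The chain rule gives

$$\mathsf I(\mathbf Z;\mathbf U\mid\mathbf W)\le\sum_i\mathsf I(Z_i;\mathbf U,\mathcal G_i).\tag{A3}$$

Let $P_{\pm1}$ be the laws of $(\mathbf U,\mathcal G_i)$ given $Z_i=\pm1$. The $i$th term is at most $\mathrm E\{\mathrm E(Z_i\mid\mathbf U,\mathcal G_i)^2\}$. This is at most both $\operatorname{TV}(P_1,P_{-1})$ and $\int(\sqrt{dP_1}-\sqrt{dP_{-1}})^2$. If a smooth path $P_\tau$ joins the two laws and has Fisher information $F(\tau)$, it follows that

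$$\mathsf I(Z_i;\mathbf U,\mathcal G_i)\le\min\Big\{\operatorname{TV}(P_1,P_{-1}),\ \tfrac12\int_{-1}^1F(\tau)\,d\tau\Big\}.\tag{A4}$$

**Truncation and interpolation.** The following conventions apply in Sections A.2 and A.5. There we may assume $M\le n^2$, since Theorem 1 is trivial otherwise. Condition $\nu$ and the two block laws on $[-\log n,\log n]$. The original and truncated models can be coupled with failure probability smaller than every power of $n$. As the labels take $2^{n+m}$ values, $\mathcal L$ changes by $o(1)$. The identities above remain valid, and now $|h|\le\mu\log n$.

Fix a row $i$. Let $\mathrm E_\tau$ denote expectation when its cells have laws $(1+\tau W_jh)Q$, where $|\tau|\le1$, and the other rows are unchanged. For a bounded function $g$ of the cells and the side information,

$$\frac d{d\tau}\mathrm E_\tau g=\mathrm E_\tau\sum_jW_j\int(g^{j,\xi}-g)\,h(\xi)\,Q(d\xi).\tag{A5}$$

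Here $g^{j,\xi}$ is obtained by replacing cell $(i,j)$ with $\xi$.

Write $h_j=h(D_{ij})$. Since $x-x^2\le\log(1+x)\le x$ for $|x|\le1/2$,

$$\prod_j(1+\tau W_jh_j)\le e^{\sum_jh_j^2}\max_\pm\prod_j(1\pm W_jh_j).$$

By Hoeffding's inequality, $\sum_jh_j^2\le C$ outside an event of probability at most $e^{-\sqrt n}$, uniformly in $\tau$. Hence every $g\ge0$ that does not involve $Z_i$ satisfies

$$\mathrm E_\tau g\le C\,\mathrm Eg+e^{-\sqrt n}\sup g.\tag{A6}$$

We apply (A6) only to polynomially bounded functions.

### A.2 Proof of Theorem 1

We reveal the reports in a small block of rows, and the completed values elsewhere. This makes the outputs independent, while each procedure remains below its recovery threshold.

**Step 1: A consequence of Assumption 1.** There is a constant $\kappa>0$ such that every $\omega\in L^2(\nu)$ satisfies

$$\mathrm E_Q\operatorname{Var}_Q\{\omega(X)\mid D\}\ge\kappa\operatorname{Var}_\nu\omega.$$

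This is immediate if cells can be missing. Otherwise, let $z_1$ minimize $\int_{-\infty}^{x_2}(\omega-z)^2d\nu$ and let $z_2$ minimize $\int_{x_1}^\infty(\omega-z)^2d\nu$. Call the minima $v_1$ and $v_2$. The left side is at least a constant multiple of $v_1+v_2$. The claim then follows from

$$\nu[x_1,x_2](z_1-z_2)^2\le2(v_1+v_2),\qquad \operatorname{Var}_\nu\omega\le v_1+2v_2+2(z_1-z_2)^2.$$

Conditional expectation given $D$ thus has squared norm at most $1-\kappa$ on centered functions of $X$. Its adjoint has the same norm. Therefore, for vector-valued functions $\alpha$ and $\omega$, with variances summed over coordinates,

$$\mathrm E_Q|\alpha(D)-\omega(X)|^2\ge\kappa\operatorname{Var}_Q\alpha.\tag{A7}$$

The same argument for the standard normal law gives $J_C\le(1-\kappa)J_R$.

**Step 2: One view says little about the columns.** Choose $\varepsilon>0$ with $\lambda^2(\varepsilon J_R^2+J_C^2)<1$. Divide the rows into a bounded number of blocks of size at most $\varepsilon n$, and fix one block $T$. The *view* $V_t$ consists of the reports in rows $T$ and the entries of $\mathbf X^t$ in the other rows. Put $\Sigma_t=\mathrm E(\mathbf W\mathbf W^\top\mid V_t)$. We claim that

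$$\Pr\{\|\Sigma_t\|>C\sqrt{n\log n}\}\le n^{-10}.\tag{A8}$$

Let $L$ be the likelihood ratio of $V_t$ with respect to independent $Q$ cells. Put $s_i=\mathrm E_Qh^2$ for $i\in T$ and $s_i=\mathrm E_\nu k^2$ otherwise. By (A2), $m\sum_is_i^2\le1-4\delta$ for some $\delta>0$.

Let $S$ be the inner product of two independent posterior draws of $\mathbf W$, so that $\|\Sigma_t\|_F^2=\mathrm E(S^2\mid V_t)$. With independent uniform signs $a_i$ and $b_j$, and with $b=\sum_jb_j$,

$$\mathrm E_Q\{L^2\,\mathrm E(e^{\delta S^2/m}\mid V_t)\}=\mathrm E\Big\{e^{\delta b^2/m}\prod_{i,j}(1+s_ia_ib_j)\Big\}\le\mathrm E\,e^{(\delta/m+\frac12\sum_is_i^2)b^2}\le C.$$

Split according to whether $L\le z$, and use Jensen's inequality. This gives $\Pr(\|\Sigma_t\|_F^2>um)\le z+Ce^{-\delta u}/z$. Taking $z=n^{-11}$ and $u=C\log n$ proves (A8).

If $\lambda J_R<1$, the same calculation applies to any design with $T$ containing all rows. It then shows that partial recovery from the reports is impossible.

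**Step 3: The reports have small total influence.** Let $\alpha_t$ be the vector of square roots of the conditional probabilities of $U_t$ given $V_t$. For a cell $e$ in rows $T$, let $\alpha_t^{e,d}$ be this vector after $D_e$ is replaced with $d$. Define

$$\iota_{te}=\int|\alpha_t^{e,d}-\alpha_t|^2\,Q(dd).$$

Given $V_t$, the completed values in rows $T$ are independent. Hence $\sum_e\mathsf I(X_e^t;U_t\mid V_t)\le B$.

Let $\omega_{te}$ be the corresponding square root vector given $(V_t,X_e^t)$. It does not depend on $D_e$. Relative entropy dominates squared Hellinger distance, so

$$\mathrm E|\alpha_t-\omega_{te}|^2\le\mathsf I(X_e^t;U_t\mid V_t).$$

Now condition on the labels and on the other entries of $V_t$. The law of $(D_e,X^t_e)$ has density between $1/2$ and $2$ with respect to $Q$. The conditional mean of $\iota_{te}$ is therefore at most $4\operatorname{Var}_Q\alpha_t$. By (A7), that of $|\alpha_t-\omega_{te}|^2$ is at least $(\kappa/2)\operatorname{Var}_Q\alpha_t$. Thus

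$$\sum_{e\in T\times\{1,\dots,m\}}\mathrm E\iota_{te}\le8B/\kappa.\tag{A9}$$

**Step 4: Changing a report in all imputations at once.** Let $\alpha_t$ and $\alpha_t'$ be unit vectors with $c_t=\langle\alpha_t,\alpha_t'\rangle\ge0$. Put $\alpha=\bigotimes_t\alpha_t$, $\alpha'=\bigotimes_t\alpha_t'$, and $\delta_t=\alpha_t'-c_t\alpha_t$. Define

$$H=\sum_t|\alpha_t'-\alpha_t|^2,\qquad\Lambda=\sum_t\alpha_1\otimes\cdots\otimes\delta_t\otimes\cdots\otimes\alpha_M.$$

Then $\sum_t|\delta_t|^2\le H$ and $|\alpha'-\alpha|^2=2(1-\prod_tc_t)\le H$.

Expand $\alpha'-\alpha-\Lambda$ into orthogonal parts with zero, one, and at least two factors $\delta_t$. Since $c_t^2+|\delta_t|^2=1$, their squared norms are at most $H^2/4$, $H^2/2$, and $\sum_{s<t}|\delta_s|^2|\delta_t|^2\le H^2/2$. So $|\alpha'-\alpha-\Lambda|\le2H$. For every diagonal matrix $\varphi$ with entries in $[-1,1]$, we obtain

$$|\langle\alpha',\varphi\alpha'\rangle-\langle\alpha,\varphi\alpha\rangle-2\langle\varphi\alpha,\Lambda\rangle|\le5H.\tag{A10}$$

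**Step 5: The test of one row.** Fix $i\in T$. Let $\mathcal G_i$ contain the other labels, the reports in rows $T\setminus\{i\}$, and all completed values outside $T$. Given $\mathcal G_i$ and the reports in row $i$, the outputs are independent, with square root vectors $\alpha_t$. A test $\varphi(\mathbf U,\mathcal G_i)\in[-1,1]$ therefore has conditional mean $\langle\alpha,\varphi\alpha\rangle$.

Apply (A5), and use (A10) with $\alpha'_t=\alpha_t^{ij,d}$. Write $\delta_t^{j,d}$ for the resulting $\delta_t$, and put $v_{tj}=\int\delta_t^{j,d}h(d)\,Q(dd)$. Each $v_{tj}$ is orthogonal to $\alpha_t$, so the linear terms from different $t$ are orthogonal. Consequently,

$$\Big|\frac d{d\tau}\mathrm E_\tau\varphi\Big|\le2\Big(\sum_t\mathrm E_\tau\Big|\sum_jW_jv_{tj}\Big|^2\Big)^{1/2}+5\mu\log n\sum_{t,j}\mathrm E_\tau\iota_{t,ij}.$$

By (A6), we may pass to the true law. The vector $v_{tj}$ is a function of the single view $V_t$, and $|v_{tj}|^2\le C\mu^2\iota_{t,ij}$ by Cauchy–Schwarz. Hence (A8) gives

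$$\mathrm E\Big|\sum_jW_jv_{tj}\Big|^2\le\mathrm E\Big(\|\Sigma_t\|\sum_j|v_{tj}|^2\Big)\le C\sqrt{\frac{\log n}n}\sum_j\mathrm E\iota_{t,ij}+Cn^{-9}.$$

Put $b_i=n^{-1/2}\log n\sum_{t,j}\mathrm E\iota_{t,ij}$. Since total variation is at most one, the distance in (A4) is at most $C\sqrt{b_i}+n^{-2}$. Summing (A9) over blocks and imputations gives $\sum_ib_i\le CMBn^{-1/2}\log n$. The theorem follows from (A3) and Cauchy–Schwarz. ∎

### A.3 A posterior covariance bound

The next lemma is a bipartite, planted, non-Gaussian version of a theorem of El Alaoui and Gaitonde (2022). We follow their idea of approximately inverting the covariance matrix. We control the error with the graph expansion of Aizenman et al. (1987), which Brennecke et al. (2022) used for the same covariance matrix.

**Lemma 2.** *Under a reference law $\mathrm P_0$, let the entries of an array be independent and identically distributed. Let $\chi_{ij}\in[-1,1]$ be the same function of each entry, with mean zero and variance $s$. Suppose that $\sqrt{nm}\,s\to\vartheta\in(0,1)$ and $\mathrm E_0|\chi_{ij}|^q\le C_qn^{-q/2}$ for every $q$. If the array has density $\prod_{i,j}(1+Z_iW_j\chi_{ij})$ given $\boldsymbol\sigma=(\mathbf Z,\mathbf W)$, then*

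$$\mathrm E\big\|\mathrm E(\boldsymbol\sigma\boldsymbol\sigma^\top\mid\text{array})\big\|\le C.$$

**Proof.** Regard $\chi$ as the symmetric weighted adjacency matrix of the complete bipartite graph. For an edge set $S$, write $\chi_S$ for the product of its weights and $\partial S$ for its set of odd-degree vertices. Define

$$F_{ab}=\sum_{\partial S=\{a\}\triangle\{b\}}\chi_S.$$

Expanding the density shows that $L=F_{aa}$ is the likelihood ratio and that $F/L$ is the posterior second moment matrix. We must therefore bound $\mathrm E_0\|F\|$.

Let $\mathcal H=I+\operatorname{diag}(\sum_c\chi_{ac}^2)-\chi$. Multiplication by $\chi_{ac}$ either adds the edge $ac$ to an edge set or squares its weight. Hence

$$(\chi F)_{ab}=\sum_{\partial S=\{a\}\triangle\{b\}}\chi_S\Big\{\deg_S(a)+\sum_{c:\,ac\notin S}\chi_{ac}^2\Big\}.$$

Writing $F^{(ac)}$ for $F$ with the edge $ac$ deleted, we obtain

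$$(\mathcal HF-LI)_{ab}=-\sum_{\partial S=\{a\}\triangle\{b\}}\{\deg_S(a)-\mathbb I(a\ne b)\}\chi_S+\sum_c\chi_{ac}^3F^{(ac)}_{cb}.\tag{A11}$$

The variables $\chi_S$ are orthogonal, with second moments $s^{|S|}$. Give each path or cycle the weight $s^{\text{length}}$. Let $p_{ab}$ be the total weight of simple paths from $a$ to $b$, with $p_{aa}=1$. Let $w_a$ be the total weight of simple cycles through $a$. Since $nms^2\to\vartheta^2<1$, geometric series give $\sum_bp_{ab}\le C$ and $w_a\le C/n$. Thus $w=\sum_aw_a\le C$.

Each $S$ in (A11) is an edge-disjoint union of a simple path from $a$ to $b$ and simple cycles. The coefficient in braces is twice the number of these cycles through $a$. Summing over all paths and all sets of cycles shows that the first term of (A11) has second moment at most $4p_{ab}e^w(w_a+w_a^2)$.

In the same way, $\mathrm E_0L^2\le e^w$ and $\mathrm E_0(F^{(ac)}_{cb})^2\le e^wp_{cb}$. By Cauchy–Schwarz and independence, the second term of (A11) has second moment at most $(n+m)\,\mathrm E_0\chi_{11}^6\,e^w\sum_cp_{cb}\le Cn^{-2}$. Summing over $a$ and $b$ gives

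$$\mathrm E_0\|\mathcal HF-LI\|_F^2\le C.$$

Consider an $n\times m$ matrix with independent standardized entries and uniformly bounded moments of every order. For every $\delta,q>0$, its norm is at most $(1+\delta)(\sqrt n+\sqrt m)$ with probability $1-O(n^{-q})$ (Bloemendal et al., 2014, Theorem 2.10). Thus $\|\chi\|\le\sqrt{ms}+\sqrt{ns}+\delta$ with probability $1-O(n^{-2})$. By moment bounds, with the same probability the diagonal entries of $\mathcal H$ are within $\delta$ of $1+ms$ for rows and $1+ns$ for columns. Since

$$(1+ms)(1+ns)-(\sqrt{ms}+\sqrt{ns})^2=(1-\sqrt{nm}\,s)^2,$$

we have $\mathcal H\succeq cI$ on this event, for some $c>0$, if $\delta$ is small. There, $\|F\|\le(L+\|\mathcal HF-LI\|_F)/c$. The complement contributes at most $(n+m)(Cn^{-2}\mathrm E_0L^2)^{1/2}\le C$. ∎

### A.4 Proof of Theorem 2

Let $p_t(u\mid\mathbf x)$ be the output probability given $\mathbf X^t=\mathbf x$. Differentiating the Gaussian density gives

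$$\nabla\log p_t(u\mid\mathbf x)=\eta^{-1}\mathrm E(\mathbf N^t\mid U_t=u,\mathbf X^t=\mathbf x).$$

A law with mean $v$ has relative entropy at least $|v|^2/2$ from the standard Gaussian law. As in the trace bounds of Barnes et al. (2020), it follows that for every $\mathbf x$,

$$\sum_up_t(u\mid\mathbf x)\,\|\nabla\log p_t(u\mid\mathbf x)\|_F^2\le2B/\eta^2.\tag{A12}$$

Fix row $i$, and use the path $Y_{ij}=\tau\mu W_j+G_{ij}$. Let $O_{ij}$ indicate an exact cell. Let $\mathcal G_i$ contain the other labels, all noises $G$, all indicators $O$, and all values imputed in missing cells. Its law does not depend on $\tau$, and the outputs are independent given $\mathcal G_i$. With $v^t_{ij}=\partial_{ij}\log p_t(U_t\mid\mathbf X^t)$, we thus have

$$F(\tau)=\mu^2\sum_t\mathrm E_\tau\Big(\sum_jO_{ij}W_jv^t_{ij}\Big)^2.$$

The density of $\mathcal N(\tau\mu\mathbf W,I)$ is at most $2e^{m\mu^2/2}$ times that of the equal mixture of $\mathcal N(\pm\mu\mathbf W,I)$. We may therefore replace $\mathrm E_\tau$ with $C\,\mathrm E$.

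Given the labels, $\mathbf X^t$, and $U_t$, the indicators $O_{ij}$ are independent, with means

$$\pi_{ij}=\frac{p(1+r_{ij})}{1+pr_{ij}},\qquad r_{ij}=Z_iW_j\tanh(\mu X^t_{ij}).$$

In particular, $|\pi_{ij}-p|\le C\mu|X^t_{ij}|$. Write $O_{ij}=p+(\pi_{ij}-p)+(O_{ij}-\pi_{ij})$. We bound the first resulting sum through $\Sigma_t=\mathrm E(\mathbf W\mathbf W^\top\mid\mathbf X^t)$, the second by Cauchy–Schwarz, and the third by conditional independence. This gives

$$\mathrm E\Big(\sum_jO_{ij}W_jv^t_{ij}\Big)^2\le C\,\mathrm E\Big\{\Big(\|\Sigma_t\|+\mu^2\max_{i'}|\mathbf X^t_{i'\cdot}|^2+1\Big)\sum_j(v^t_{ij})^2\Big\}.$$

Sum over $i$, and apply (A12) conditionally on $\mathbf X^t$. Lemma 2 applies with $\chi_{ij}=p\tanh(\mu X_{ij}^t)$ and $\vartheta=\lambda p^2$, so $\mathrm E\|\Sigma_t\|\le C$. The entries are sub-Gaussian and independent given the labels, so $\mu^2\mathrm E\max_{i'}|\mathbf X^t_{i'\cdot}|^2\le C$. Equations (A3) and (A4) now give $\mathcal L\le C\mu^2MB/\eta^2$. ∎

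### A.5 Proof of Theorem 3

Write $a\lesssim b$ for $a\le b(\log n)^C$. Let $p(u\mid\mathbf x)$ be the density of a draw with respect to $\Pi$, and put $\mathbf A^t=\mathbf A_{U_t}$. We treat one imputation, then any fixed number, and finally $M$ imputations.

**Step 1: One imputation.** We use Lindeberg replacement. Let $\Gamma_s$ be the normal law with the same mean and variance as $(1+sk)\nu$. Relative to $\mathcal N(0,1)$, both laws have densities within $O(\mu)$ of one in $L^2$.

Fix $u$ and all entries of $\mathbf x$ but one, and write $f(x)$ for $p(u\mid\mathbf x)$ as a function of that entry. Then

$$|f'''(x)|\le Cn^{-3/2}f(x),\qquad |\log f(x)-\log f(0)|\le2\beta|x|/\sqrt n.$$

Since the first two moments match, Taylor expansion at zero gives

$$\Big|\int f\,(1+sk)\,d\nu-\int f\,d\Gamma_s\Big|\le Cn^{-3/2}\mu f(0)\le Cn^{-2}\int f\,d\Gamma_s.$$

Replace the $nm$ cells one at a time. The joint law of the labels and $U_t$ is then at most a constant times its counterpart with cell laws $\Gamma_{Z_iW_j}$.

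Write $\Gamma_s=(1+s\chi)(\Gamma_1+\Gamma_{-1})/2$. By (A2),

$$\operatorname{artanh}\chi(x)=\mu\big\{J_Rx+\tfrac12\mathrm E(G^2\psi)(x^2-1)+o(1)(1+x^2)\big\}.$$

Thus Lemma 2 applies with $\vartheta=\lambda J_G$. Each row of $\mathbf A^t$ has bounded norm, so

$$\mathrm E\Big(\sum_jA^t_{ij}W_j\Big)^2\le C.\tag{A13}$$

The same bound holds for columns.

**Step 2: An orthogonal expansion.** Fix row $i$. Let $\mathcal G_i$ contain the other labels and all cells outside this row. For a report $d$, define

$$1+\delta^t_{jd}=\int\frac{p(U_t\mid\mathbf X^t\text{ with entry }(i,j)\text{ set to }x)}{p(U_t\mid\mathbf X^t)}\,\nu(dx\mid d).$$

Given the labels and all cells, these variables are centered and independent across $t$. For a nonempty set $\Omega\subset\{1,\dots,M\}$, put

$$\Xi_\Omega=\sum_jW_j\int\prod_{t\in\Omega}\delta^t_{jd}\;h(d)\,Q(dd).$$

By (A5), every bounded $\varphi(\mathbf U,\mathcal G_i)$ satisfies $\frac d{d\tau}\mathrm E_\tau\varphi=\mathrm E_\tau(\varphi\sum_\Omega\Xi_\Omega)$. The score is therefore a conditional expectation of $\sum_\Omega\Xi_\Omega$. The terms are orthogonal, so

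$$F(\tau)\le\sum_{\Omega\ne\emptyset}\mathrm E_\tau\Xi_\Omega^2.\tag{A14}$$

Let $\bar{\mathbf A}^t=\mathrm E(\mathbf A^t\mid\mathbf X^t)$, and let $\bar x(d)$ be the mean of $\nu(\cdot\mid d)$. All values are bounded by $\log n$, so

$$\delta^t_{jd}=(A^t_{ij}-\bar A^t_{ij})\{\bar x(d)-X^t_{ij}\}+O(n^{-1}\log^2n).\tag{A15}$$

This gives the deterministic bound

$$\Xi_\Omega^2\le Cn\,(Cn^{-1}\log^2n)^{|\Omega|}.\tag{A16}$$

For a singleton, the term $X^t_{ij}$ in (A15) integrates to zero against $h$. Since $\int\bar x\,h\,dQ=O(\mu)$, Equations (A6) and (A13) and Jensen's inequality give

$$\mathrm E_\tau\Xi_{\{t\}}^2\lesssim1/n.\tag{A17}$$

**Step 3: A fixed number of imputations.** Fix $\Omega$ of bounded size $r$. For $t\in\Omega$, let $\widetilde U_t$ be a second, conditionally independent draw from $\mathbf X^t$, with matrix $\widetilde{\mathbf A}^t$. The pair $(U_t,\widetilde U_t)$ is itself a Gaussian posterior draw, with bound $2\beta$. Let $V$ consist of these $r$ pairs and the cells in row $i$. We claim that

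$$\mathsf I(\mathbf W;V\mid\mathbf Z)\lesssim1.\tag{A18}$$

To test $W_j$, apply Step 2 to column $j$ and the $r$ pairs. By (A16) and (A17), the right side of (A14) is $\lesssim1/n$.

The data $V$ also reveal one cell of this column, namely $(i,j)$. Its term in (A5) must be replaced with its ordinary score $Z_ih/(1+\tau Z_ih)$. Both the removed term and this score have second moment $O(1/n)$. The Fisher information thus remains $\lesssim1/n$. Summing over $j$ proves (A18).

**Step 4: All imputations.** Insert (A15) in $\Xi_\Omega$, where $|\Omega|=r$ is bounded. The remainders contribute $\lesssim m\mu\,n^{-(r+1)/2}\lesssim n^{-r/2}$. The main term is the average, over the second draws, of $\langle\mathbf v,\mathbf W\rangle$, where

$$v_j=\prod_{t\in\Omega}(A^t_{ij}-\widetilde A^t_{ij})\int\prod_{t\in\Omega}\{\bar x(d)-X^t_{ij}\}\,h(d)\,Q(dd).$$

The vector $\mathbf v$ is a function of $V$, and $|\mathbf v|^2\lesssim m\mu^2n^{-r}\lesssim n^{-r}$ deterministically. Jensen's inequality, (A1), (A6), and (A18) therefore give

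$$\mathrm E_\tau\Xi_\Omega^2\lesssim n^{-r}.$$

This improves (A16) by a factor $n$, up to logarithms. Use it for $r\le r_0=\lceil3/\gamma\rceil$, and use (A16) for larger $r$. For $M\le n^{1-\gamma}$, Equation (A14) becomes

$$F(\tau)\lesssim\sum_{r=1}^{r_0}(M/n)^r+n\sum_{r>r_0}(Cn^{-\gamma}\log^2n)^r\lesssim M/n.$$

Equations (A3) and (A4) give $\mathcal L\lesssim M$. ∎

### A.6 Proof of Theorem 4

We use two results for an $n\times m$ matrix $E$ with independent centered entries.

- If all fourth moments are at most $\epsilon^4$, then $\mathrm E\|E\|\le C\epsilon(\sqrt n+\sqrt m)$ (Latała, 2005).
- Suppose that the entries have a common law with variance one and finite moments of every order. Let $\mathbf u$ and $\mathbf v$ be deterministic unit vectors, and let $d^4>\varrho$. The leading singular value of $d\,\mathbf u\mathbf v^\top+E/\sqrt m$ separates from the others. The squared overlaps of the leading singular vectors with $\mathbf u$ and $\mathbf v$ converge in probability to $(d^4-\varrho)/(d^4+\varrho d^2)$ and $(d^4-\varrho)/(d^4+d^2)$ (Ding, 2020, Theorems 2.2 and 2.3).

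Because of the separation, a perturbation of small norm $\epsilon$ changes these overlaps by $O(\epsilon)$.

**Part (a).** Generate the imputations by applying conditional quantile functions to independent uniform variables. Let $\mathbf X^{t,0}$ be the version with $\mu=0$ and the same noises, limits, and uniform variables. A noise almost surely differs from its limits, so each $X^t_{ij}$ converges to $X^{t,0}_{ij}$ as $\mu\to0$. The eighth moments are bounded, so the convergence also holds in $L^4$.

Given the labels, the mean of $X^t_{ij}$ is $Z_iW_j\mathrm E_\nu(Xk)$. Let bars denote averages over $t$. Equation (A2) and Latała's bound give, uniformly in $M$,

$$\|\bar{\mathbf X}-\mu J_R\mathbf Z\mathbf W^\top-\bar{\mathbf X}^0\|=o_P(\sqrt n).\tag{A19}$$

The entries of $\bar{\mathbf X}^0$ are independent of each other and of the labels. They are centered, with variance $J_R+(1-J_R)/M$. After standardization, Ding's theorem applies with $d^2=\lambda_M\sqrt\varrho$. This proves (a).

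**Part (b).** Put $\widetilde{\mathbf X}^t=\mathbf X^t+\eta\mathbf N^t$. By standard sub-Gaussian bounds, the following hold for all $t\le M$ with probability tending to one: $\|\widetilde{\mathbf X}^t\|\le C\sqrt n$, all entries are at most $\log n$ in absolute value, and all squared row norms equal $m\{1+\eta^2+o(1)\}$. Condition on matrices with these properties.

For procedure (1), the Gaussian sign correlation formula gives

$$\mathrm E(\widehat z^t_i\widehat w^t_j)=\frac2\pi\arcsin\frac{\widetilde X^t_{ij}}{(m+|\widetilde{\mathbf X}^t_{i\cdot}|^2)^{1/2}}.$$

The cubic remainder of the arcsine has Frobenius norm $O(n^{-1/2}\log^3n)$. Hence this matrix is within $o(1)$ of $c_\eta\widetilde{\mathbf X}^t/\sqrt m$ in operator norm, where $c_\eta=2/(\pi\sqrt{2+\eta^2})$.

For a unit vector $\mathbf u$, the variable $\langle\mathbf u,\widehat{\mathbf z}^t\rangle$ is sub-Gaussian with a bounded constant. Indeed, its summands are bounded and independent given $\mathbf g^t$, and its conditional mean is an odd, $C$-Lipschitz function of $\mathbf g^t$. For a unit vector $\mathbf v$, the variable $\langle\mathbf v,\widehat{\mathbf w}^t\rangle$ is also sub-Gaussian. Their product is therefore subexponential.

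Apply Bernstein's inequality on $1/4$-nets of the two spheres, which contain at most $9^{n+m}$ pairs. For large $C_0$, with probability tending to one,

$$\Big\|\frac1M\sum_t\widehat{\mathbf z}^t(\widehat{\mathbf w}^t)^\top-\frac{c_\eta}{M\sqrt m}\sum_t\widetilde{\mathbf X}^t\Big\|\le C\sqrt{n/M}+o(1).$$

Since $M\to\infty$, Latała's bound lets us discard the averaged dither, with error $o_P(\sqrt n)$. It also lets us replace $\bar{\mathbf X}^0$ in (A19) with its conditional mean given the reports at $\mu=0$. That matrix has independent entries distributed as $\psi$. Ding's theorem now applies with $d^2=\lambda J_R\sqrt\varrho$. The remaining perturbation has norm $O(C_0^{-1/2})$, so a sufficiently large $C_0$ proves (b). ∎
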